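# On the law of the iterated logarithm for wavelet density estimators beyond square integrability

Claude

*Autonomous unpublished manuscript*

**Abstract.** For bounded, rapidly decaying scaling functions and regularly increasing resolution levels, including $2^{j_n}\asymp n^\delta$ with $0<\delta<1$, the constants in the law of the iterated logarithm for the standardized integrated squared error of wavelet projection estimators are determined for every density $f$. The classical law holds for all densities with $\int_{f>e}f^2\exp(-e^{c\sqrt{\log\log f}})<\infty$ if and only if $c\le1$. For $c<1$ and $2^{j_n}=o(n/(\log\log n)^2)$ it is sharpened to the Kolmogorov–Erdős–Petrovski test.

*Keywords:* Wavelet projections; Integrated squared error; Law of the iterated logarithm; Upper and lower classes

## 1. Introduction

Let $X,X_1,X_2,\dots$ be i.i.d. with density $f$ on $\mathbb R$. For convolution kernel estimators of $f$, the central limit theorem (CLT) for the integrated squared error is due to Hall (1984), and the law of the iterated logarithm (LIL) to Giné and Mason (2004). For the wavelet projection estimator $f_n$ at level $j_n$, Zhang and Zheng (1999) proved the CLT and Lu (2013) the LIL. Both assumed $f$ bounded and somewhat regular, and Lu took $2^{j_n}\asymp n^\delta$ with $\delta<1/3$. The closest work to ours is Giné and Madych (2014), where the hypothesis on $f$ in both theorems is reduced to $f\in L^p$ for some $p>2$. Asymptotic normality of related quadratic statistics is studied by Robins et al. (2016).

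Since the limiting variance in the wavelet theorems is $2\int f^2$, one might expect $L^2$ to be the end of the road. However, the centered error can be written as

$$I_n:=\int\big[(f_n-f)^2-E(f_n-f)^2\big]dx=\|f_n-Ef_n\|_2^2-E\|f_n-Ef_n\|_2^2,\tag{1}$$

and in this form it makes sense for every density. So one can ask for which $f$

$$\limsup_{n\to\infty}\frac{\pm I_n}{\sqrt{2\operatorname{Var}(I_n)\log\log n}}=1\quad\text{a.s.}\tag{2}$$

This note answers the question for the scaling functions of Giné and Madych and for nondecreasing integer sequences $j_n$ such that

$$2^{j_n}/n\to0,\qquad 1\le j_{Mn}-j_n\le M\ \text{ for some integer }M\ge2\text{ and all large }n.\tag{R}$$

Any nondecreasing sequence with $2^{j_n}\asymp n^\delta$, $0<\delta<1$, satisfies (R).

Theorem 3 computes both upper limits in (2) for every density. From it we derive the sharp integrability condition. For $c>0$ set

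$$w_c(t)=\exp\big(e^{c\sqrt{\log\log t}}\big),\qquad \mathcal F_c=\Big\{\text{densities } f:\int_{f>e}\frac{f^2}{w_c(f)}<\infty\Big\}.$$

Theorem 4 shows that the largest value on $\mathcal F_c$ of the upper limit in (2) with the plus sign is exactly $\max(1,c)$, while with the minus sign the value is always 1. Thus **(2) holds throughout $\mathcal F_c$ if and only if $c\le1$.** For $c<1$, and slightly smaller levels, Theorem 5 describes all monotone upper and lower sequences.

The function $w_c$ grows faster than any power of $\log t$, so $\mathcal F_c$ reaches well beyond $L^2$. For instance, $f(x)=|x|^{-1/2}/4$ on $[-1,1]$ is not in $L^2$ but belongs to every $\mathcal F_c$. There are even densities for which the LIL holds and the CLT fails.

The main analytic step is a consequence of Hardy's inequality: for $f\in\mathcal F_c$, one eigenvalue can carry a noticeable part of the variance at only a few resolution levels. The threshold $c=1$ comes from weighing the number of such levels against the tail of a single $\chi^2_1$ variable. Comparing $I_n$ with a Gaussian chaos is an idea used by Giné and Mason (2004) and Lu (2013). We make the comparison by Lindeberg's replacement method for polynomial forms (see Rotar', 1979) instead of strong approximation, and this requires nothing of $f$.

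Below, $C$ and $\kappa$ denote positive constants that may change from line to line and do not depend on the sample size or the level.

## 2. A property of the covariances of wavelet projection kernels

Throughout, $\phi$ is a real, bounded scaling function with orthonormal integer translates, standard in the sense of Giné and Madych (2014):

(a) $\int\phi=1$ and $\sum_k\phi(x-k)=1$;

(b) $|x|^m\phi(x)\to0$ as $|x|\to\infty$, for every $m$.

Put $\phi_{jk}(x)=2^{j/2}\phi(2^jx-k)$ and $\alpha_{jk}=E\phi_{jk}(X)$. With $j=j_n$ and $\hat\alpha_{jk}=n^{-1}\sum_{i\le n}\phi_{jk}(X_i)$, the estimator is $f_n=\sum_k\hat\alpha_{jk}\phi_{jk}$. The integrand in (1) equals $f_n^2-Ef_n^2-2(f_n-Ef_n)f$, which is integrable because $|f_n|\le C2^j$. Its integral is $\|\hat\alpha_j\|^2-E\|\hat\alpha_j\|^2-2\langle\hat\alpha_j-\alpha_j,\alpha_j\rangle$, with norms in $\ell^2(\mathbb Z)$. This proves the identity in (1).

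Define

$$\xi_j(x)=(\phi_{jk}(x)-\alpha_{jk})_{k},\qquad \Gamma_j=E\,\xi_j(X)\otimes\xi_j(X),\qquad s_j^2=2\|\Gamma_j\|_{HS}^2,\qquad a_j=\frac{\|\Gamma_j\|_{op}}{s_j},$$

where $HS$ and $op$ denote the Hilbert–Schmidt and operator norms. Note that $\|\xi_j(x)\|^2\le C2^j$. We compare these quantities with ones that do not involve $\phi$:

$$p_{jk}=\Pr\{k\le2^jX<k+1\},\quad p_j^*=\max_kp_{jk},\quad L_j=2^j\sum_kp_{jk}^2,\quad b_j=\frac{p_j^*}{(\sum_kp_{jk}^2)^{1/2}}.$$

Clearly $p_j^*\to0$. If $\bar f_j$ is obtained by averaging $f$ over the dyadic intervals of length $2^{-j}$, then $L_j=\|\bar f_j\|_2^2$. Hence $L_j$ is nondecreasing.

**Lemma 1.** *For every density there is $j_0\ge3$ such that, for $j\ge j_0$,*
$$s_j^2\asymp2^jL_j\ge2^jL_0\qquad\text{and}\qquad a_j\asymp b_j.$$
*If $f\in L^2$, then $2^{-j}s_j^2\to2\int f^2$.*

**Proof.** The sequence $\beta_l=\sup_{[l,l+1)}|\phi|$ is summable. For $0\le h\in L^1$ let $A_j(h)$ be the matrix $(\int\phi_{jk}\phi_{jk'}h)_{k,k'}$, and let $\nu_l$ be the integral of $h$ over $2^{-j}[l,l+1)$. By Young's inequality,

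$$\|A_j(h)\|_{HS}^2\le4^j\sum_{l,l'}\nu_l\nu_{l'}\Big(\sum_k\beta_{l-k}\beta_{l'-k}\Big)^2\le C4^j\sum_l\nu_l^2\le C\min\big(4^j\|h\|_1^2,\,2^j\|h\|_2^2\big).\tag{3}$$

Write $A=A_j(f)$. Then $\|A\|_{HS}^2\le C2^jL_j$. By Cauchy–Schwarz,
$$\langle Az,z\rangle\le C2^j\sum_kz_k^2E|\phi(2^jX-k)|\le C2^jp_j^*\|z\|^2.$$

For the lower bounds, choose $R$ with $\sum_{|l|>R}\beta_l\le1/2$. By (a), $\sum_{|k-l|\le R}\phi(u-k)\ge1/2$ on $[l,l+1)$, and so $\sum_{|k-l|\le R}A_{kk}\ge\kappa2^jp_{jl}$. Therefore
$$\max_kA_{kk}\ge\kappa2^jp_j^*,\qquad \sum_kA_{kk}^2\ge\kappa2^jL_j.$$

Now $\Gamma_j=A-\alpha_j\otimes\alpha_j$ and $|\alpha_{jk}|\le2^{j/2}\sum_l\beta_{l-k}p_{jl}$. Since $L_j\le2^jp_j^*=o(2^j)$, we get

$$\max_k\alpha_{jk}^2=o(2^jp_j^*),\qquad\|\alpha_j\otimes\alpha_j\|_{HS}\le CL_j=o(\|A\|_{HS}).\tag{4}$$

Thus $\|\Gamma_j\|_{op}\asymp2^jp_j^*$ and $s_j^2\asymp2^jL_j$, which is the first assertion.

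The second assertion is the variance computation of Giné and Madych. With $K(x,y)=\sum_k\phi(x-k)\phi(y-k)$,
$$2^{-j}\|A\|_{HS}^2=\int K(2^jx,2^jx)f^2(x)dx-2^{j-1}\iint K^2(2^jx,2^jy)(f(x)-f(y))^2dxdy.$$
Their Lemma 1 states that $\int P(\lambda x)F(x)dx\to0$ as $\lambda\to\infty$, for $F\in L^1$ and $P$ bounded and periodic with mean zero. Applied to $P(x)=K(x,x)-1$, it shows that the first term tends to $\int f^2$. The second term is at most $C\int(1+|u|)^{-2}\|f-f(\cdot+2^{-j}u)\|_2^2\,du$, which tends to 0. ∎

Call a level $j\ge j_0$ *exceptional* if $a_j>(\log j)^{-2}$, and let $\mathcal B$ be the set of exceptional levels.

**Theorem 1.** *For every density and every $J\ge0$,*
$$\sum_{j=0}^Jb_j^2\le32\big(1+\log_2(L_J/L_0)\big).\tag{5}$$
*If $f\in\mathcal F_c$, then $\mathcal B$ has density zero in $\mathbb N$ and*
$$\sum_{j\in\mathcal B}e^{-\theta\sqrt{\log j}}<\infty\quad\text{for all }\theta>c.\tag{6}$$

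**Proof.** Let $h$ be the decreasing rearrangement of $\bar f_J$. For $j\le J$ we have $p_j^*\le\int_0^{2^{-j}}h$. Hence, by Hardy's inequality,
$$\sum_{j=0}^Jb_j^2L_j=\sum_{j=0}^J2^j(p_j^*)^2\le4\sum_{j=0}^J\int_{2^{-j}}^{2^{1-j}}\Big(\frac1t\int_0^th\Big)^2dt\le16\|h\|_2^2=16L_J.$$
Group the levels $j\le J$ according to the integer $q$ with $2^q\le L_j/L_0<2^{q+1}$. The last display, applied at the largest level of a group, shows that the group contributes at most 32 to $\sum b_j^2$. This gives (5).

Let $f\in\mathcal F_c$. Both $w_c(t)$ and $t/w_c(t)$ are eventually increasing. So for large $t$,
$$\int_{f\le t}f^2\le Cw_c(t),\qquad \int_{f>t}f\le Cw_c(t)/t.$$
Averaging at level $J$ has norm 1 on $L^2$ and norm $2^{J/2}$ from $L^1$ to $L^2$. Taking $t=2^J$ gives $L_J\le Cw_c(2^J)$. By (5) and Lemma 1,
$$\#(\mathcal B\cap[0,J])\le C(\log J)^4e^{c\sqrt{\log J}}=o(J).$$
Summing over the ranges $q\le\sqrt{\log j}<q+1$ gives (6). ∎

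## 3. Comparison with Gaussian quadratic forms

Let $g=(g_k)$ be a sequence of independent standard normal variables, and put $\Psi(y)=\Pr\{g_1>y\}$. With $\mu_{jk}\ge0$ the eigenvalues of $\Gamma_j/s_j$, define

$$Q_j=\sum_k\mu_{jk}(g_k^2-1).$$

This variable has variance 1, and its largest coefficient is $a_j$. Parts (i) and (ii) of the next lemma are standard, the latter being Cramér's argument.

**Lemma 2.** *Let $Q=\sum_k\mu_k(g_k^2-1)$ with $\mu_k\in\mathbb R$ and $2\sum\mu_k^2=1$. Put $a=\max|\mu_k|$ and $a^+=\sup(\mu_k)_+$, so that $a^+\le a\le1/\sqrt2$.*

*(i) If $t\ge0$ and $2ta^+<1$, then $\log Ee^{tQ}\le t^2/(2-4ta^+)$. In particular, $Ee^{t|Q|}\le C_t$ for $t<1/\sqrt2$.*

*(ii) There are absolute constants $\kappa_0,C$ such that, if $y\ge1$ and $ay^3\le\kappa_0$,*
$$\tfrac12\Psi(y)\le\Pr\{Q>y\}\le2\Psi(y),\qquad E(Q-y)_+^3\le Cy^{-3}\Psi(y).$$

*(iii) If $0<\rho<1$ and $y\ge0$, then $\Pr\{Q>(y+2)/\rho^2\}\le3\Pr\{Q>y\}^{2/(1+\rho)}$.*

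**Proof.** (i) We have $\psi(t):=\log Ee^{tQ}=-\frac12\sum_k(u_k+\log(1-u_k))$ with $u_k=2t\mu_k$. The $k$-th term is at most $u_k^2/(4-4(u_k)_+)$.

(ii) Here $\psi(y)=y^2/2+O(ay^3)$. Under the probability with density $e^{yQ-\psi(y)}$, the $g_k$ are independent centered normal with variances $(1-2y\mu_k)^{-1}$. Then $Q$ has mean $y+O(ay^2)$, variance $1+O(ay)$ and Lyapunov ratio $O(a)$. By the Berry–Esseen theorem, the distribution function of $Q-y$ is uniformly within $O(ay^2)$ of the standard normal one.

For $m=0,3$, the function $u^me^{-yu}1_{u>0}$ has total variation $O(y^{-m})$. Hence
$$E(Q-y)^m1_{Q>y}=e^{-y^2/2+O(ay^3)}\Big(\frac1{\sqrt{2\pi}}\int_0^\infty u^me^{-yu-u^2/2}du+O(ay^{2-m})\Big).$$
The first term in parentheses is $e^{y^2/2}\Psi(y)\asymp1/y$ for $m=0$, and $O(y^{-4})$ for $m=3$. Both claims follow.

(iii) Let $g'$ be an independent copy of $g$, and $g^\rho=\rho g+\sqrt{1-\rho^2}g'$. Then
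$$Q(g^\rho)=\rho^2Q(g)+(1-\rho^2)Q(g')+2\rho\sqrt{1-\rho^2}\sum_k\mu_kg_kg_k'.$$
Given $g$, the event that $Q(g')\ge-2$ and the last sum is nonnegative has probability at least $3/8$, by Chebyshev's inequality and the symmetry $g'\mapsto-g'$. Thus
$$\tfrac38\Pr\{Q>(y+2)/\rho^2\}\le\Pr\{Q(g)>y,\ Q(g^\rho)>y\}.$$
Gaussian hypercontractivity (Nelson, 1973) gives $\Pr\{g\in S,g^\rho\in S\}\le\Pr\{g\in S\}^{2/(1+\rho)}$ for every measurable $S$. This finishes the proof. ∎

Write $y_j=\sqrt{2\log j}$. By (i), $\Pr\{\pm Q_j>y\}\le Ce^{-y/2}$. So (iii) yields, for $0<\lambda_1<\lambda_2$, any $m>0$ and all large $j$,

$$\Pr\{\pm Q_j>\lambda_2y_j\}\le(\log j)^{-m}\Pr\{\pm Q_j>\lambda_1y_j\}.\tag{7}$$

For a finite set $T\subset\mathbb N$ put
$$U(T,j)=s_j^{-1}\sum_{i,l\in T,\ i\ne l}\langle\xi_j(X_i),\xi_j(X_l)\rangle .$$
Terms belonging to different pairs $\{i,l\}$ are orthogonal, and $EU(T,j)^2=|T|(|T|-1)$.

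Take $n\le n'$, levels $j,j'\ge j_0$ with $2^j\le n$ and $2^{j'}\le n'$, and sets $T\subset[1,n]$, $T'\subset[1,n']$. The set $T'$ may be empty. Let $(\eta_i,\eta_i')$ be i.i.d. centered Gaussian vectors with the covariance of $(\xi_j(X),\xi_{j'}(X))$, independent of the sample. Set
$$S=\frac{\|\sum_{i\in T}\eta_i\|^2-|T|\operatorname{tr}\Gamma_j}{ns_j},$$
and define $S'$ in the same way from the primed objects.

The variable $S$ has the law of $(|T|/n)Q_j$. The sum $S+S'$ is a centered Gaussian quadratic form whose coefficients are at most $a_j+a_{j'}$, by the triangle inequality for operator norms. Also,

$$0\le\operatorname{Cov}(S,S')=\frac{|T\cap T'|^2}{nn'}\,\frac{\operatorname{Cov}(\|\eta_1\|^2,\|\eta_1'\|^2)}{s_js_{j'}}\le\frac n{n'},\tag{8}$$

since the covariance of two squared centered Gaussian norms is twice the squared Hilbert–Schmidt norm of the cross covariance.

**Lemma 3.** *Let $V=\pm(U(T,j)/n+U(T',j')/n')$ and $\tilde V=\pm(S+S')$. For every density, all $y\in\mathbb R$ and all $\varepsilon>0$,*
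$$\Pr\{\tilde V>y+\varepsilon\}-C\varepsilon^{-3}n^{-1/4}\le\Pr\{V>y\}\le\Pr\{\tilde V>y-\varepsilon\}+C\varepsilon^{-3}n^{-1/4},$$
$$E(V-y)_+^3\le4E(\tilde V-y)_+^3+Cn^{-1/4}.$$

**Proof.** Replace the vectors $(\xi_j(X_i),\xi_{j'}(X_i))$ in $V$ by $(\eta_i,\eta_i')$, one at a time, and call the final result $V^\circ$. At step $i$ the statistic is affine in the $i$-th vector. The first two conditional moments of its linear part $\Delta_i$, given the other vectors, are unchanged by the replacement. So if $F''$ is Lipschitz with constant $\ell$, Taylor's formula bounds $|EF(V)-EF(V^\circ)|$ by $\ell$ times the sum of the moments $E|\Delta_i|^3$, taken before and after each replacement.

For $i\in T$, the contribution of the first statistic to $\Delta_i$ is, up to sign,
$$\Delta=\frac2{ns}\sum_{l\in T\setminus\{i\}}\langle\zeta_i,\zeta_l\rangle,$$
where $s=s_j$ and each $\zeta_l$ is $\xi_j(X_l)$ or $\eta_l$. Clearly $E\Delta^2\le2/n$.

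Let $B=\sup\|\xi_j\|^2$, so that $\|\Gamma_j\|_{op}\le s\le\sqrt2B$. The moment $E\langle\Gamma_j\zeta_i,\zeta_i\rangle^2$ is at most $Bs^3$ if $\zeta_i=\xi_j(X_i)$, and at most $s^4\le CBs^3$ if $\zeta_i$ is Gaussian. Also $E\langle\zeta_i,\zeta_l\rangle^4\le CB^2s^2$. This is immediate when neither vector is Gaussian, and otherwise follows from the preceding bound by conditioning.

Conditionally on $\zeta_i$ the summands of $\Delta$ are independent and centered. Since $B/s\le C2^{j/2}\le Cn^{1/2}$ by Lemma 1,
$$E\Delta^4\le C(ns)^{-4}(n^2Bs^3+nB^2s^2)\le Cn^{-3/2}.$$
Thus $E|\Delta|^3\le(E\Delta^2E\Delta^4)^{1/2}\le Cn^{-5/4}$. The second statistic is treated in the same way with $n'$. Summing over $i$,
$$|EF(V)-EF(V^\circ)|\le C\ell n^{-1/4}.$$

The difference $\tilde V-V^\circ$ is the sum of two centered Gaussian quadratic forms of variance at most $1/n$. By Lemma 2(i), $E|\tilde V-V^\circ|^3\le Cn^{-3/2}$. The first claim follows from Markov's inequality, on taking for $F$ smoothed indicators with $\ell\le C\varepsilon^{-3}$. The second follows on taking $F(u)=(u-y)_+^3$. ∎

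## 4. The CLT and the LIL for the integrated squared error

We study $Z_n=nI_n/s_{j_n}$. By (1), $Z_n=W_n+D_{n,j_n}/n$, where

$$W_n=\frac{U(\{1,\dots,n\},j_n)}{n},\qquad D_{n,j}=s_j^{-1}\sum_{i\le n}\big(\|\xi_j(X_i)\|^2-\operatorname{tr}\Gamma_j\big).$$

The summands of $D_{n,j}$, including the factor $s_j^{-1}$, are centered and bounded by $C2^{j/2}$. Hence, if $j_n\to\infty$ and $2^{j_n}/n\to0$, then $E(Z_n-W_n)^2\to0$ and $\operatorname{Var}Z_n\to1$. So $Z_n$ may replace $I_n/\sqrt{\operatorname{Var}I_n}$ in (2). For $f\in L^2$, Lemma 1 shows that the normalization is equivalent to the usual one, $n2^{-j_n/2}I_n/(2\int f^2)^{1/2}$.

We first record the criterion for the CLT. It is of the kind familiar for quadratic forms (cf. de Jong, 1987).

**Theorem 2.** *Let $f$ be any density, $j_n\to\infty$ and $2^{j_n}/n\to0$. Then $Z_n\to N(0,1)$ in law if and only if $b_{j_n}\to0$. This condition holds whenever $f\in L^2$.*

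**Proof.** By Lemma 3, the Lévy distance between the laws of $Z_n$ and $Q_{j_n}$ tends to 0. If $a_{j_n}\to0$, Lyapunov's theorem applies to $Q_{j_n}$. Conversely, a normal limit and Lemma 2(i) force $8a_{j_n}^3\le EQ_{j_n}^3\to0$. Now use $a_j\asymp b_j$. For $f\in L^2$ the $L_j$ are bounded, so $\sum b_j^2<\infty$ by (5). ∎

From now on assume (R). Put $\gamma_n=\sqrt{2\log\log n}$, and let $\mathcal J$ be the set of values $j\ge j_0$ taken by $j_n$. By (R), the set $\mathcal J$ has bounded gaps and $j_n\asymp\log n$. In particular $\gamma_n^2=y_{j_n}^2+O(1)$.

We use blocks like those of Erdős (1942). Take $n_1$ large and $n_{i+1}=\lceil n_i(1+\gamma_{n_i}^{-2})\rceil$, so that $\log n_i\asymp i/\log i$. A *cell* is a nonempty set
$$\mathcal C_{ij}=\{n\in[n_i,n_{i+1}):j_n=j\}.$$
By (R), there are at most $M+1$ cells for each $i$ and at most $C\log j$ cells for each $j$. Finally, put
$$T_n=\{l\in\mathbb N:n/\log^2n<l\le n\},\qquad V_n=U(T_n,j_n)/n.$$

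**Lemma 4.** *Under (R), the following hold for every density.*

*(i) $Z_n-W_n=o(\gamma_n)$ a.s. If $2^{j_n}(\log\log n)^2/n\to0$, then $Z_n-W_n=o(1/\gamma_n)$ a.s.*

*(ii) $\Pr\{|W_n-V_n|>1/\gamma_n\}\le2\gamma_n^2/\log^2n$.*

*(iii) If $\gamma=\gamma_{n_i}$, $y>0$ and $y'=y-y\gamma^{-2}-\gamma^{-1}$, then*
$$\Pr\Big\{\max_{n\in\mathcal C_{ij}}\pm W_n>y\Big\}\le4\gamma^3E(\pm Q_j-y')_+^3+C\gamma^3n_i^{-1/4}.$$
*The last term is summable over all cells.*

**Proof.** Let $N=\max\mathcal C_{ij}$. Then $j=j_N$ and $n_i/N\ge1-\gamma^{-2}$.

(i) The maximal form of Hoeffding's (1963) inequality gives
$$\Pr\Big\{\max_{n\le N}|D_{n,j}|>\varepsilon n_i\Big\}\le2\exp(-\kappa\varepsilon^2N2^{-j}).$$
Fix $\delta>0$. Take $\varepsilon=\delta\gamma$ in the first case and $\varepsilon=\delta/\gamma$ in the second. The bound is eventually below $(\log n_i)^{-2}$, which is summable over cells.

(ii) By orthogonality, $E(W_n-V_n)^2\le2(n-|T_n|)/n\le2/\log^2n$.

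(iii) The sequence $(\pm U(\{1,\dots,n\},j)/N-y')_+^3$, $n\le N$, is a submartingale. On the event in question its maximum exceeds $\gamma^{-3}$. Apply Doob's inequality and then Lemma 3. (The use of truncated cubes for tail bounds of the right order goes back to Eaton, 1974.) ∎

**Theorem 3.** *Let $f$ be any density and assume (R). Then, almost surely,*
$$\limsup_{n\to\infty}\frac{\pm Z_n}{\sqrt{2\log\log n}}=\Lambda_\pm:=\inf\Big\{\lambda>0:\sum_{j\in\mathcal J}\Pr\{\pm Q_j>\lambda\sqrt{2\log j}\}<\infty\Big\},$$
*where $\inf\emptyset=\infty$. Always $\Lambda_-\le1$. Moreover, $\Lambda_+<\infty$ if and only if $\sum_{j\in\mathcal J}\exp(-\lambda\sqrt{\log j}/b_j)<\infty$ for some $\lambda>0$.*

**Proof.** By Lemma 4(i) we may work with $W_n$.

*Upper bound.* Let $\Lambda_\pm<\lambda_1<\lambda_2<\lambda$ and $z=\lambda_2y_j$. Splitting according to whether $\pm Q_j-z\le z^3$, and using Lemma 2(i), we get
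$$E(\pm Q_j-z)_+^3\le z^9\Pr\{\pm Q_j>z\}+Ce^{-z^3/2}.$$
By (7), the right side remains summable over $\mathcal J$ after multiplication by any power of $\log j$.

Apply Lemma 4(iii) with $y=\lambda\gamma_{n_i}$. For large $i$ we have $y'\ge z$. Since each level has at most $C\log j$ cells, the probabilities are summable over all cells. Hence $\limsup\pm W_n/\gamma_n\le\lambda$ a.s.

*Lower bound.* The upper limit is nonnegative because $W_n/\gamma_n\to0$ in probability. So let $0<\lambda<\lambda_1<\lambda_2<\Lambda_\pm$.

For $j\in\mathcal J$ let $m(j)$ be the first $n$ with $j_n=j$. Take $N_1$ large and $N_{q+1}=N_q\log^3N_q$. By (R), at most $C\log\log N_q$ levels have $m(j)\in[N_q,N_{q+1})$, and each of them has $\log j\sim\log\log N_q$. Among these levels select one that maximizes $\Pr\{\pm Q_j>\lambda_1y_j\}$.

The series defining $\Lambda_\pm$ diverges at $\lambda_2$. By (7) with $m=1$, the selected probabilities therefore have infinite sum. This remains true for either the even or the odd $q$. Keep only those levels. For large $q$ the corresponding sets $T_{m(j)}$ are disjoint, so the variables $V_{m(j)}$ are independent.

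Lemma 3 with $\varepsilon=1$ gives, for large $j$,
$$\Pr\{\pm V_{m(j)}>\lambda\gamma_{m(j)}\}\ge\Pr\{\pm Q_j>\lambda_1y_j\}-Cm(j)^{-1/4}.$$
As $\log m(j)\asymp j$, the error terms are summable, and so are the bounds of Lemma 4(ii) along $m(j)$. The two Borel–Cantelli lemmas give $\limsup\pm W_n/\gamma_n\ge\lambda$ a.s.

*The remaining assertions.* Lemma 2(i) with $a^+=0$ gives $\Pr\{-Q_j>y\}\le e^{-y^2/2}$, whence $\Lambda_-\le1$. With $t=\min(y/2,1/(4a_j))$ it gives
$$\Pr\{Q_j>y\}\le e^{-y^2/4}+e^{-y/(8a_j)}.$$
In the other direction, separate the largest term of $Q_j$ and apply Chebyshev's inequality to the rest:

$$\Pr\{Q_j>y\}\ge\tfrac34\Pr\{a_j(g_1^2-1)>y+2\}.\tag{9}$$

For $y\ge1$ this is at least $\kappa e^{-Cy/a_j}$. Since $a_j\asymp b_j$, the criterion for $\Lambda_+<\infty$ follows. ∎

**Theorem 4.** *Assume (R) and let $c>0$.*

*(i) If $f\in\mathcal F_c$, then $\Lambda_-=1$ and $1\le\Lambda_+\le\max(1,c)$.*

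*(ii) There is $f\in\mathcal F_c$, supported in $[0,1]$ and depending on $\phi$ and $(j_n)$, for which $\Lambda_+=\max(1,c)$ and $Z_n$ does not converge in law to $N(0,1)$.*

*Consequently, (2) holds for all $f\in\mathcal F_c$ if and only if $c\le1$.*

**Proof.** (i) For $j\notin\mathcal B$, Lemma 2(ii) gives $\Pr\{\pm Q_j>\lambda y_j\}=j^{-\lambda^2+o(1)}$. By Theorem 1, $\mathcal J\setminus\mathcal B$ has positive lower density. So the sum over this set diverges for $\lambda<1$ and converges for $\lambda>1$. In particular $\Lambda_\pm\ge1$, and thus $\Lambda_-=1$.

For $j\in\mathcal B$ and any $\theta<\lambda$, Lemma 2(i) gives $\Pr\{Q_j>\lambda y_j\}\le Ce^{-\theta\sqrt{\log j}}$. By (6), the sum over $\mathcal B$ converges if $\lambda>c$. Hence $\Lambda_+\le\max(1,c)$.

(ii) Let $v(u)=(\phi(u-k))_k\in\ell^2$. Choose a Lebesgue point $u_0\in(0,1)$ of the bounded Hilbert–Schmidt valued function $v\otimes v$. By (a) we may assume $v(u_0)\ne0$.

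Let $t_r$ be the least element of $\mathcal J$ exceeding $\exp(c^{-2}\log^2(r\log^2r))$. Since $\mathcal J$ has bounded gaps,
$$c\sqrt{\log t_r}=\log(r\log^2r)+o(1),$$
and for large $r$ we have $t_r>r$ and $t_{r+1}-t_r\ge r$. Put
$$\omega_r=r!\,2^{-t_r/2},\qquad E_r=2^{-r}+2^{-t_r}[u_0,u_0+1/r],\qquad h_r=\omega_r1_{E_r}/|E_r|.$$
Then $\omega_{r+1}/\omega_r\to0$ and $\|h_r\|_2^2=r(r!)^2$. For $r_0$ large, the sets $E_r$, $r\ge r_0$, are disjoint subsets of $[0,1]$. Define $f=C_0\sum_{r\ge r_0}h_r$, where $C_0\ge1$ makes $f$ a density.

On $E_r$ we have $f\ge2^{t_r/2}$, so $\log w_c(f)\ge\frac12r\log^2r$ there for large $r$. Since $\sum_rr(r!)^2e^{-(r\log^2r)/2}<\infty$, it follows that $f\in\mathcal F_c$.

Now take $j=t_r$, and note that $2^j\omega_r=2^{j/2}r!$. After a shift of the indices by the integer $2^{j-r}$,
$$\frac{A_j(h_r)}{2^j\omega_r}=r\int_{u_0}^{u_0+1/r}v(u)\otimes v(u)\,du\longrightarrow v(u_0)\otimes v(u_0)$$
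in Hilbert–Schmidt norm. The other components are negligible, because by (3)
$$\sum_{q\ne r}\|A_j(h_q)\|_{HS}\le C2^{j/2}\sum_{q<r}\sqrt q\,q!+C2^j\sum_{q>r}\omega_q=o(2^j\omega_r).$$
By (4), so is the centering. Thus $\Gamma_{t_r}$, rescaled and shifted, converges to an operator of rank one, and $a_{t_r}\to1/\sqrt2$. Theorem 2 shows that the CLT fails.

By (9),
$$\Pr\{Q_{t_r}>\lambda y_{t_r}\}\ge\exp\big(-(\lambda+o(1))\sqrt{\log t_r}\big)=r^{-\lambda/c+o(1)}.$$
The sum over $r$ diverges for $\lambda<c$. So $\Lambda_+\ge c$, and (i) completes the proof. ∎

Since $w_c(t)=t^{o(1)}$, the densities in (ii) lie in every $L^p$ with $1\le p<2$. For $c\le1$ they obey the classical LIL but not the CLT.

## 5. Upper and lower classes

Below the threshold the LIL can be refined to the test that Erdős (1942) and Feller (1946) proved for sums of independent variables.

**Theorem 5.** *Assume (R) and $2^{j_n}(\log\log n)^2/n\to0$, and let $f\in\mathcal F_c$ for some $c<1$. For every positive nondecreasing sequence $x_n$ and either sign,*
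$$\Pr\{\pm Z_n>x_n\text{ infinitely often}\}=0\text{ or }1$$
*according as*
$$\sum_n\frac{x_n}{n}e^{-x_n^2/2}\tag{10}$$
*converges or diverges. For the minus sign, any $c>0$ is allowed.*

**Proof.** We first reduce to the case $\gamma_n/2\le x_n\le2\gamma_n$. Let $x_n'=\min(\max(x_n,\gamma_n/2),2\gamma_n)$. For a sequence increasing to infinity, the $n$-th partial sum of (10) is eventually at least $\frac12x_ne^{-x_n^2/2}\log n$.

If (10) converges, then $x_n\to\infty$, and this bound forces $x_n\ge\gamma_n$ eventually. So $\gamma_n\le x_n'\le x_n$ eventually, and the series for $x_n'$ converges.

If (10) diverges, so does the series for $x_n'$. This follows from the same bound if $x_n<\gamma_n/2$ infinitely often, and by comparison otherwise. By Theorem 4, a.s. $\pm Z_n<2\gamma_n$ eventually, and then $\pm Z_n>x_n'$ implies $\pm Z_n>x_n$.

So we may replace $x_n$ by $x_n'$. By monotonicity, (10) then converges if and only if $\sum_i\Psi(x_{n_i})$ does. For a given $i$ write $x=x_{n_i}$ and $\gamma=\gamma_{n_i}$. We use repeatedly that $\Psi(x+O(1/\gamma))\asymp\Psi(x)$, and that $\gamma^mn_i^{-1/4}=o(\Psi(x))$ for every $m$.

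*Convergence.* Apply Lemma 4(iii) with $y=x-1/\gamma$, so that $x-4/\gamma\le y'\le x$. If $j\notin\mathcal B$, Lemma 2(ii) bounds the probability for the cell by $C\Psi(x)$, which is summable.

If $j\in\mathcal B$, then $y'\ge y_j-O(1)$ because $x\ge\gamma$. Lemma 2(i) gives
$$E(\pm Q_j-y')_+^3\le C_\theta e^{-\theta\sqrt{\log j}}.$$
This holds for every $\theta<1$ with the plus sign, and for every $\theta$ with the minus sign. Choose $\theta>c$. By (6), the sum over exceptional cells converges, since powers of $\log j$ are absorbed by decreasing $\theta$ slightly.

Hence a.s. $\pm W_n\le x_n-1/\gamma_n$ eventually. Lemma 4(i) gives $\pm Z_n\le x_n$ eventually.

*Divergence.* The indices $i$ with $j_{n_i}\in\mathcal B$ contribute at most $C\sum_{j\in\mathcal B}j^{-1/4}\log j$ to $\sum_i\Psi(x_{n_i})$. This is finite by (6), so we discard them, together with finitely many initial indices. For the remaining $i$ put
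$$G_i=\{\pm V_{n_i}>x_{n_i}+2/\gamma_{n_i}\}.$$
By Lemmas 3 and 2(ii), $\Pr G_i\asymp\Psi(x_{n_i})$. Thus $\sum\Pr G_i=\infty$.

Let $k>i$. If $n_k/\log^2n_k\ge n_i$, then $G_i$ and $G_k$ are independent. Otherwise call $k$ *close* to $i$. In that case $n_k\le n_i\log^3n_i$, so $k-i\le C\gamma^4$, and $\rho=n_i/n_k$ satisfies
$$1-\rho\ge\kappa\min(1,(k-i)/\gamma^2).$$

On $G_i\cap G_k$ we have $\pm(V_{n_i}+V_{n_k})>2x+2/\gamma$. By (8), the Gaussian counterpart of this sum has variance between 1 and $2+2\rho$. Its coefficients are $O(\gamma^{-4})$, because neither level is exceptional. Lemmas 3 and 2(ii) give
$$\Pr(G_i\cap G_k)\le2\Psi\Big(x\sqrt{2/(1+\rho)}\Big)+C\gamma^3n_i^{-1/4}\le2\Psi(x)e^{-x^2(1-\rho)/4}+C\gamma^3n_i^{-1/4}.$$
The sum of these bounds over the $k$ close to $i$ is at most
$$C\Psi(x)\Big(\sum_{d\ge1}e^{-\kappa d}+\gamma^4e^{-\kappa\gamma^2}\Big)+C\gamma^7n_i^{-1/4}\le C\Pr G_i.$$

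Therefore $\operatorname{Var}\sum_{i\le m}1_{G_i}\le C\sum_{i\le m}\Pr G_i$. By Chebyshev's inequality, infinitely many $G_i$ occur a.s. By Lemma 4(i) and (ii), a.s. $|Z_{n_i}-V_{n_i}|\le2/\gamma_{n_i}$ for all large $i$. So $\pm Z_{n_i}>x_{n_i}$ infinitely often. ∎

At $c=1$ the LIL holds by Theorem 4, but we make no claim about the test for the plus sign.
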